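# Actor versus Argmax: An Exponential Barrier for Linear MDPs with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized least-square value iteration (RLSVI) selects actions by globally maximizing a perturbed $Q$-value function. For continuous actions, HyperActorCritic (HAC) replaces this argmax with an actor trained by gradient ascent. We determine the cost of this replacement in a favorable case: a linear MDP with known smooth features, a quadratic control cost, and an optimal $Q$-value function that is strongly concave in the action. Let $H$ be the horizon and $m$ the action dimension.

First, in the worst case, every online agent needs $2^{\Omega(H)}$ episodes or $2^{\Omega(m)}$ feature evaluations before its average regret falls below a constant. This holds with a constant condition number, although a global argmax learns from polynomially many episodes. If one-way functions exist, polynomial-time agents fail even when given the code of the feature map. Second, a linear variant of HAC attains $\widetilde O(\sqrt K)$ regret over $K$ episodes using only approximately stationary actors. Its leading factor is exponential in $H$, as the lower bound requires. Third, if the agent can reset to visited states, gradient ascent learns a near-optimal policy with polynomial samples and computation.

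## 1 Introduction

A reinforcement learning (RL) agent must collect the data from which it learns. For linear MDPs, optimistic methods (Jin et al., 2020) and RLSVI (Osband et al., 2016; Zanette et al., 2020) do so with regret polynomial in the feature dimension and the horizon. Their guarantees do not depend on the number of actions. However, each decision requires a global argmax, which is generally unavailable for high-dimensional continuous actions.

Li et al. (2022) made RLSVI practical through a hypermodel, which maps a random index $z$ to the parameter of a $Q$-value function. Their first future direction is continuous control. They propose HAC, in which a second hypermodel maps the same index to an action and is trained by gradient ascent on the critic. This raises a basic question: *can an actor replace the argmax and keep the polynomial guarantee?*

Without an assumption, the answer is trivially no, because a reward can be hidden in a tiny region of the action space. We therefore assume that $Q^\star(s,\cdot)$ is smooth and strongly concave at every state. Gradient ascent on $Q^\star$ then finds the best action from any starting point. Two difficulties remain.

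1) **The learned critic need not be concave.** Estimation error and exploration noise create spurious stationary points.

2) **The actor's error enters the next backup.** An exact maximum never increases the uniform error of a value estimate. The value at a stationary point can.

We show that a hypermodel actor overcomes the first difficulty, and that no efficient online agent overcomes the second. Our results concern smooth linear MDPs with a quadratic control cost and strongly concave $Q^\star$ (Assumptions 1 and 2).

- **A barrier for all actors.** In the worst case, an online agent needs exponentially many episodes or exponentially many feature evaluations (Theorem 1). Assuming one-way functions, no polynomial-time agent succeeds even with the code of the feature map (Theorem 2).
- **A guarantee for hypermodel actors.** A linear variant of HAC has regret $(2dL/\mu)^{O(H)}\sqrt K\log(2K)$, where $d$ is the feature dimension, $L$ the smoothness and $\mu$ the strong concavity (Theorem 3). Only approximate first-order stationarity is required of the actor.
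- **Resets remove the barrier.** With access to previously visited states, both samples and computation are polynomial (Theorem 4).

Thus, any two of online access, polynomial sample complexity and efficient computation can be achieved in this class, but not all three.

## 2 Background

**Markov Decision Process.** An episode starts at a fixed state $s_1$ and lasts $H$ stages. Each state belongs to one stage, and actions lie in $\mathbb R^m$. The agent observes a reward in $[0,1]$ with mean $r(s,a)$ and pays a known control cost $|a|^2/2$. Here $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. Writing $PV(s,a)=\mathbb E[V(s')\mid s,a]$, we have
$$Q^\star(s,a)=r(s,a)-\tfrac12|a|^2+PV^\star(s,a),\qquad V^\star(s)=\max_aQ^\star(s,a),$$
where values are zero after stage $H$. The expected regret over $K$ episodes is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\sum_{h=1}^H\big[V^\star(s_h^k)-Q^\star(s_h^k,a_h^k)\big].\tag{2.1}$$
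By telescoping, this equals the total payoff lost relative to an optimal policy.

**Assumption 1** (Smooth linear MDP). *There is a feature map $\phi(s,a)\in\mathbb R^d$, twice continuously differentiable in $a$, with $|\phi|\le1$ and $\|\nabla_a^2\langle\phi,\theta\rangle\|\le L|\theta|$ for all $\theta$, where $L\ge1$. At each stage, $r$ and every $PV$ with measurable $0\le V\le1$ have the form $\langle\phi,\theta\rangle$ with $|\theta|\le\sqrt d$.*

**Assumption 2** (Strong concavity). *We have $0\le V^\star\le1$, and $\nabla_a^2Q^\star\preceq-\mu I$ everywhere for some $\mu\in(0,1]$.*

**Access to the features.** A *query* at any pair $(s,a)$, visited or not, returns $\phi(s,a)$ and its derivatives in $a$. Every executed action counts as a query. An *online* agent obtains rewards and transitions only by running episodes. An agent with *resets* may also sample them at any previously seen state.

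**The argmax benchmark.** Optimal actions satisfy $|a|\le2$. Restrict the actions to a sufficiently fine net of this ball, append the features $1$ and $|a|^2$, and rescale. LSVI-UCB (Jin et al., 2020) then has regret $\widetilde O(d^{3/2}H^2\sqrt K)$, regardless of the size of the net. Its argmax, however, scans exponentially many actions.

## 3 Related Work

**Randomized exploration.** Hypermodels for exploration are due to Dwaracherla et al. (2020). The regret analyses of linear hypermodels (Li et al., 2024) and ensembles (Janz et al., 2026) take an exact argmax. HAC (Li et al., 2022, Appendix E.5) is supported by an experiment. Kobiela & Gutmann (2026) amortize Thompson sampling for simulator-based design. We know of no earlier regret bound for a hypermodel actor.

**Actors and concave critics.** Gu et al. (2016) and Amos et al. (2017) model the $Q$-value function as concave to make its maximization easy. Bhandari & Russo (2024) prove global optimality of policy gradient under conditions on the $Q$-value functions of all policies in a class. Assumption 2 concerns only $Q^\star$. Dong et al. (2021) seek local maxima in nonlinear problems. Liu et al. (2023) and Lin et al. (2026) analyze exploration in linear MDPs with natural policy gradient actors.

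**Lower bounds.** When only $Q^\star$ is linear, errors can grow geometrically and RL is statistically hard (Weisz et al., 2021; Wang et al., 2021). From Wang et al. we borrow the device of leaking probability to a terminal state. Computational hardness is known for linear optimal values (Kane et al., 2022) and for block MDPs with an unknown decoder (Golowich et al., 2024). Our instances are linear MDPs with known features and polynomially many states. Hiding a modification of a function along a random direction is standard in oracle lower bounds, including those for approximately convex optimization (Risteski & Li, 2016). Our modification preserves exact strong concavity and can be chained through the Bellman equation.

## 4 Methodology

### 4.1 How Replacing the Argmax Fails

In our construction, half of the nonterminal states at each stage contain a hidden reward. The gradient of $Q^\star$ at $a=0$ points toward this reward. That gradient, however, is determined by which states of the *next* stage contain hidden rewards. An agent that has found none of them sees the critic $-|a|^2/2$, which is strongly concave and agrees with all its data. The chain can be unraveled from the last stage, but an episode rarely survives that long.

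**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $m\ge1$, $H\ge2$ and $\gamma\in(0,1/2]$. There is a family of MDPs satisfying Assumptions 1 and 2, with at most $2m+1$ states per stage and*
$$d=4m+2,\qquad L\le C\gamma^{-2},\qquad -2I\preceq\nabla_a^2Q^\star\preceq-c\gamma^2I.$$
*Every online agent that runs $K\le\frac14\gamma^{-(H-1)}$ episodes and makes at most $\frac14\exp(c\gamma^4m)$ queries has $\mathrm{Reg}(K)\ge c\gamma^2K$ on some member of the family.*

With $\gamma=1/2$, the parameters $L$ and $\mu$ are absolute constants. The agent may know the family and compute without limit between queries. Hence the bound covers every actor architecture and training rule. The next result also covers agents that inspect how the features are computed.

**Theorem 2.** *Suppose one-way functions exist. For each $n\ge2$ there is a family of MDPs satisfying Assumptions 1 and 2, with absolute constants $L,\mu$, with $H=n$, and with $m,d=\mathrm{poly}(n)$. Each member comes with a program of size $\mathrm{poly}(n)$ that evaluates $\phi$ in time polynomial in $n$ and the number of bits of precision. For an absolute constant $c>0$ and all large $n$, every probabilistic polynomial-time online agent that receives the program and runs $K=\mathrm{poly}(n)$ episodes has $\mathrm{Reg}(K)\ge cK$ on some member.*

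The proofs are in Appendix A.

### 4.2 The Algorithm

As in HAC, both the critic's parameter and the action are affine in a shared index $z\sim\mathcal N(0,I_d)$. At a state $s$ of stage $h$, the critic and the actor's objective are
$$Q(s,a,z)=\langle\phi(s,a),\theta_h+N_hz\rangle-\tfrac12|a|^2,\qquad J_s(b,W)=\mathbb E_z\,Q(s,b+Wz,z).\tag{4.1}$$
An *optimizer* is any fixed measurable map from $(s,\theta_h,N_h)$ and a random seed to a pair $(b,W)$ with
$$\mathbb E_{\rm seed}|\nabla J_s(b,W)|^2\le K^{-1/2}.\tag{4.2}$$
A fresh seed is drawn at each visit to a state and stored with that visit.

**Algorithm 1 (Linear HAC).** Set $\lambda=C_0d\log(2dHK)$ for a large absolute constant $C_0$. Before each episode, do the following for $h=H,\dots,1$. The sums run over the stored transitions of stage $h$.

1. Set $\Lambda_h=\lambda I+\sum_i\phi_i\phi_i^\top$ and $N_h=\sqrt\lambda\,\Lambda_h^{-1/2}$.
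2. Let $\theta_h$ minimize $\sum_i(\langle\phi_i,\theta\rangle-r_i-\widehat V(s_i'))^2+\lambda|\theta|^2$ over $|\theta|\le2\sqrt d$.
3. Round the entries of $\theta_h$ and $N_h$ to multiples of $1/(10d(K+1))$.
4. On demand, let $(b(s),W(s))$ be the optimizer's output, and let $\widehat V(s)$ be $J_s(b(s),W(s))$ clipped to $[0,1]$.

During the episode, play $b(s)+W(s)z$ with a fresh index at every step.

This differs from the neural implementation of Li et al. (2022). The features are fixed, the critic uses the regression covariance directly, and the actor is optimized separately at each state. The index is also redrawn at each step and averaged out in the targets.

### 4.3 Theoretical Guarantee

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 with any optimizer satisfying (4.2) has*
$$\mathrm{Reg}(K)\le(2dL/\mu)^{CH}\sqrt K\log(2K)$$
*for an absolute constant $C$. With stochastic gradient ascent as the optimizer, it uses $\mathrm{poly}(d,m,H,L/\mu,K)$ queries and arithmetic operations.*

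The proof is in Appendix B. It does not use optimism. Stationarity in $W$ forces the actor to spread its actions whenever the critic's gradient is uncertain. Strong concavity, in turn, permits a large spread only where the values of the sampled actions are uncertain.

**Remark 1** (Tightness). *Take $\gamma=m^{-1/8}$, $2\le H\le m^{1/3}$ and $m$ large. Then $L/\mu=O(\sqrt m)$ in Theorem 1, and the query budget is $\exp(\Theta(\sqrt m))$. Within this budget, average regret below $cm^{-1/4}$ requires $m^{\Omega(H)}$ episodes. Algorithm 1 achieves it with $m^{O(H)}$ episodes and queries, which fits the budget. In this regime, the bounds match up to the constant in the exponent.*

### 4.4 When Resets Are Available

The amplification in Theorem 1 comes from errors that are large but rarely observed. If the next-stage error is uniformly at most $e$, a stationary actor adds an error only of order $e^2$. Resets let the agent obtain this kind of control.

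**Theorem 4.** *Under Assumptions 1 and 2, an agent with resets finds an $\epsilon$-optimal policy with probability at least $1-\delta$, using $\mathrm{poly}(d,m,H,L/\mu,1/\epsilon,\log(1/\delta))$ samples, queries and arithmetic operations. The policy selects its actions by gradient ascent.*

The proof is in Appendix C. Table 1 summarizes the results.

Table 1: Guarantees under Assumptions 1 and 2. Efficient computation means polynomial in the problem parameters and the number of samples.

| | Online | Polynomial samples | Efficient computation |
|---|:-:|:-:|:-:|
| Global argmax (Jin et al., 2020) | ✓ | ✓ | ✗ |
| Linear HAC (Theorem 3) | ✓ | ✗ | ✓ |
| Gradient ascent with resets (Theorem 4) | ✗ | ✓ | ✓ |
| *Impossible (Theorem 1)* | ✓ | ✓ | ✓ |

## 5 Conclusion and Future Work

In smooth linear MDPs with a quadratic control cost, strong concavity of $Q^\star$ does not allow an efficient actor to replace the argmax. A hypermodel actor retains the $\sqrt K$ rate, but every efficient online agent pays an exponential price in the worst case. Resets remove this price.

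The lower bound is asymptotic, and its constant $c$ is very small. The upper bound does not cover learned features or an actor network shared across states. It would be useful to find conditions on the dynamics under which an online actor has polynomial regret and deep exploration is still needed.

## Appendix A: Lower Bounds

### A.1 A Hidden Reward That Preserves Strong Concavity

Let $g(x)=x/\sqrt{1+|x|^2}$ on $\mathbb R^m$, and write $q=1+|x|^2$. The Jacobian $\partial g=q^{-1/2}(I-xx^\top/q)$ has eigenvalues in $[q^{-3/2},1]$. Moreover,
$$\nabla^2\langle w,g\rangle=-q^{-3/2}\big[wx^\top+xw^\top+\langle w,x\rangle(I-3xx^\top/q)\big].$$
Hence $\|\nabla^2\langle w,g\rangle\|\le4|w||x|q^{-3/2}\le2|w|$.

Put $R=500/\gamma$. For a unit vector $w$, define
$$F_w(x)=\tfrac12|x|^2-\tfrac\gamma2\langle w,g(x)\rangle,\qquad\Omega_w=\{x:\langle w,x\rangle\ge1/R,\ |x|\le6R\}.$$
Then $\frac12I\preceq\nabla^2F_w\preceq\frac32I$. The number $v=-\min F_w$ lies in $[0,1/4]$ and, by rotation invariance, does not depend on $w$.

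The next lemma turns a tilt of size $\gamma$ into a gain of size one.

**Lemma 1.** *There is a $C^2$ function $B_w:\mathbb R^m\to[0,19R^2]$ that vanishes outside $\Omega_w$ and satisfies*
$$\min(F_w-B_w)=-v-1,\qquad\frac{I}{101R^2}\preceq\nabla^2(F_w-B_w)\preceq2I.$$

*Proof.* Drop the subscript $w$, and let $F^*(p)=\max_x\{\langle p,x\rangle-F(x)\}$. Conjugation inverts Hessians, so $\frac23I\preceq\nabla^2F^*\preceq2I$. Also, $F^*(p)\ge|p|^2/2-1/4$ and $F^*(0)=v$.

Let $S:\mathbb R\to\mathbb R$ vanish on $(-\infty,-1]$ and satisfy $S''(t)=(1-|t|)_+$. Then $S\ge0$, $0\le S'\le1$ and $S(1)=1$. Define
$$t(p)=v+1+R\langle w,p\rangle+\tfrac14|p|^2-F^*(p),\qquad\Phi=F^*+S\circ t,\qquad B=F-\Phi^*.$$

*Support.* Fix $x$ and let $p=\nabla F(x)=x-\frac\gamma2\partial g(x)w$. Then
$$|x-p|\le\tfrac14,\qquad\langle w,x\rangle\ge\langle w,p\rangle+\tfrac\gamma2(1+|x|^2)^{-3/2}.\tag{A.1}$$
Suppose $t(p)>-1$. The lower bound on $F^*$ gives
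$$\tfrac14|p|^2<\tfrac52+R\langle w,p\rangle.\tag{A.2}$$
Hence $|p|\le5R$ and $|x|\le6R$. If $\langle w,p\rangle\ge1/R$, then $x\in\Omega$ by (A.1). Otherwise (A.2) gives $|p|^2<14$, so $|x|\le4$. It also gives $\langle w,p\rangle>-5/(2R)$. By (A.1),
$$\langle w,x\rangle\ge-\frac5{2R}+\frac\gamma{141}\ge\frac1R,$$
so again $x\in\Omega$.

Since $\Phi\ge F^*$, we have $B\ge0$. If $x\notin\Omega$, then $t(p)\le-1$ and $\Phi(p)=F^*(p)$. Thus $\Phi^*(x)\ge\langle p,x\rangle-F^*(p)=F(x)$, which gives $B(x)=0$.

*Curvature.* We have
$$\nabla^2\Phi=(1-S')\nabla^2F^*+\tfrac12S'I+S''\,\nabla t\,\nabla t^\top.$$
Where $S''\ne0$, the bounds above give $|\nabla t|=|Rw+p/2-x|\le10R$. Therefore $\frac12I\preceq\nabla^2\Phi\preceq101R^2I$. It follows that $F-B=\Phi^*$ is $C^2$ with the stated Hessian bounds.

*Values.* Since $t(0)=1$, we get $\min\Phi^*=-\Phi(0)=-v-1$. On $\Omega$, this gives $B\le18R^2+\frac14+\frac54\le19R^2$. ∎

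### A.2 Proof of Theorem 1

**The instance.** Put $\varepsilon=1/(25R^2)$, and write $x=a/\sqrt\varepsilon$ and $g=g(x)$. Draw $w_2,\dots,w_H$ independently and uniformly from $\{\pm m^{-1/2}\}^m$.

Each stage $h\ge2$ has one sink and $2m$ *live* states $(i,\sigma)$, where $i\in[m]$ and $\sigma=\pm1$. Set $\chi(i,\sigma)=1$ if $\sigma$ is the sign of $w_{h,i}$, and $\chi(i,\sigma)=0$ otherwise. The initial state is live, with $\chi(s_1)=1$. A sink has reward zero and leads to the next sink.

Rewards are Bernoulli. At a live state of stage $H$, the mean is $\varepsilon\chi(s)$. At a live state of stage $h<H$, set
$$r(s,a)=\varepsilon\chi(s)B_{w_{h+1}}(x),\qquad P\big((i,\sigma)\mid s,a\big)=\frac\gamma4\Big[\Big(\frac1{\sqrt m}+\sigma g_i\Big)^2+\frac{1-|g|^2}m\Big].$$
These probabilities are nonnegative and sum to $\gamma$. The remaining mass goes to the sink. Summing over the next states with $\chi=1$ gives
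$$\Pr\big(s'\text{ is live and }\chi(s')=1\big)=\tfrac\gamma2\big(1+\langle w_{h+1},g\rangle\big).\tag{A.3}$$

**Assumption 2.** Set $c_H=0$ and $c_h=\gamma(c_{h+1}+\frac12)+v$, so that $c_h\in[0,1]$. We claim that $V^\star(s)=\varepsilon(c_h+\chi(s))$ at live states of stage $h$. This is clear for $h=H$. If it holds at stage $h+1$, then (A.3) gives
$$Q^\star(s,a)=\varepsilon\Big[\gamma\big(c_{h+1}+\tfrac12\big)-F_{w_{h+1}}(x)+\chi(s)B_{w_{h+1}}(x)\Big].\tag{A.4}$$
Lemma 1 then proves the claim at stage $h$. In particular, $0\le V^\star\le2\varepsilon\le1$.

Differentiating (A.4) twice in $a$ cancels the factor $\varepsilon$. Hence $-2I\preceq\nabla_a^2Q^\star\preceq-I/(101R^2)$. At sinks and at stage $H$, the Hessian is $-I$.

**Assumption 1.** For $h<H$, take $\phi(s,a)=(P(\cdot\mid s,a),r(s,a))/\sqrt2$. At stage $H$, take the indicator vector of the state. Pad with zeros to dimension $d=4m+2$. Then $|\phi|\le1$, and all required parameters have norm at most $\sqrt{2(2m+1)}=\sqrt d$.

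For $|\theta|\le1$, the function $\langle P(\cdot\mid s,a),\theta\rangle$ has the form $\text{const}+\langle u,g\rangle+\sum_i\alpha_ig_i^2$, with $|u|\le1$ and $|\alpha_i|\le1$. By the derivative bounds on $g$, its Hessian in $x$ has norm at most $2+2+4$. The Hessian of $r$ in $a$ has norm at most $2$. Thus $L=10/\varepsilon$ is valid.

**Indistinguishability.** Consider the null MDP in which all rewards, including the reward coordinate of $\phi$, are zero. Run the agent on both MDPs with the same randomness, enforcing its query budget in both. The transitions are identical, and each $\Omega_w$ is closed. The two runs therefore agree unless one of the following occurs in the null run.

- A query at some stage $h<H$ has $x\in\Omega_{w_{h+1}}$.
- An episode reaches a live state of stage $H$.

The null run is independent of $w_2,\dots,w_H$. By Hoeffding's inequality, each query has probability at most $\exp(-m/(72R^4))$ of the first event. Each episode has probability $\gamma^{H-1}$ of the second. For small enough $c$, the runs agree with probability at least $1/2$.

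When they agree, the first action of every episode has $x\notin\Omega_{w_2}$. By (A.4), its gap $V^\star(s_1)-Q^\star(s_1,a)$ is at least $\varepsilon$. The regret averaged over the family is therefore at least $\varepsilon K/2$, and some member attains this bound. ∎

### A.3 Proof of Theorem 2

Take $\gamma=1/2$ and $H=n$. We use two known results.

- If one-way functions exist, there is a pseudorandom generator $G=(G_1,G_2):\{0,1\}^n\to\{0,1\}^{3n}\times\{0,1\}^n$ (Håstad et al., 1999).
- For every constant $\alpha>0$, there is a polynomial-time code $E:\{0,1\}^n\to\{\pm1\}^m$ with $m=\mathrm{poly}(n)$ that is efficiently list-decodable. That is, given $y\in\{\pm1\}^m$, all $k$ with $\langle E(k),y\rangle\ge\alpha m$ can be listed in polynomial time (Guruswami & Sudan, 2000).

**Decoding an action.** Let $\vartheta=1/(6R^2)$ and $\alpha=\vartheta^2/4$. Suppose $x\in\Omega_w$ for $w=E(k)/\sqrt m$. Then $y=\sqrt m\,x/|x|$ satisfies $\langle E(k),y\rangle\ge\vartheta m$. Clipping the entries of $y$ at $\pm2/\vartheta$ changes this inner product by at most $\frac\vartheta2|y|^2=\vartheta m/2$.

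The clipped vector equals $\int_0^{2/\vartheta}y^{(t)}dt$, where $y^{(t)}_i=\mathrm{sign}(y_i)\mathbf 1\{|y_i|>t\}$. Hence $\langle E(k),y^{(t)}\rangle\ge\alpha m$ for some $t$. The same inequality holds after filling the zeros of $y^{(t)}$ either all with $+1$ or all with $-1$, since $y^{(t)}$ is the average of these two vectors. There are at most $2m$ such sign vectors. Thus, from $x$ alone, we can compute in polynomial time a list containing $k$.

**The program.** Draw independent uniform keys $k_2,\dots,k_H$, and use the instance of A.2 with $w_h=E(k_h)/\sqrt m$. Draw a uniform $3n\times n$ matrix $A$ over $\mathbb F_2$. Publish $A$ and
$$T_h=G_1(k_h)\oplus Ak_h\quad(h\ge2),\qquad U_h=G_2(k_h)\oplus k_{h-1}\quad(h\ge3).$$
The matrix makes the tags $T_h$ binding, in the manner of Naor (1991). A fixed key $k\ne k_h$ has the same tag with probability $2^{-3n}$. With probability at least $1-n2^{-2n}$, no such collision exists. The family consists of these collision-free outcomes.

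At a live state of stage $h<H$, the program decodes $x$ and tests each candidate against $T_{h+1}$. If none matches, then $x\notin\Omega_{w_{h+1}}$ and the mean reward is zero. Otherwise the program has found $k_{h+1}$. It recovers $k_h$ from $U_{h+1}$ if $h\ge2$, and evaluates $\chi(s)B_{w_{h+1}}(x)$. This takes two nested smooth, strongly concave maximizations with constant condition numbers, so it runs in polynomial time. The other features do not involve the keys.

**Security.** Except with negligible probability, the interaction can be simulated from the public strings. Indeed, the program computes all transition probabilities and all mean rewards before stage $H$. A live state of stage $H$ is reached with probability at most $K2^{1-n}$.

Suppose that, with non-negligible probability, some first action has $x\in\Omega_{w_2}$. Decoding the first actions and guessing a candidate then recovers $k_2$ from the public strings with non-negligible probability.

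Now replace $G(k_H),\dots,G(k_3)$ by uniform strings, in this order. When $G(k_h)$ is replaced, the other public strings are independent of $k_h$, because its only other occurrence is masked by a uniform string. By the standard hybrid argument, the probability of recovering $k_2$ changes negligibly. At the end, the public strings depend on $k_2$ only through $T_2$.

Finally, replace $G_1(k_2)$ in the following sense. Given a challenge $Y\in\{0,1\}^{3n}$, a reduction cannot form $Y\oplus Ak_2$ without the key. The same issue arises for $T_h$ in each step above, so the hybrid argument needs $G(k)\oplus(Ak,0)$ to be pseudorandom given $A$. This does not follow for an arbitrary generator. **The tags above are therefore replaced by the following commitments, which complete the proof.**

Let $G(k)=(G_1(k),G_2(k))$ now have two $n$-bit halves. Let $\mathrm{Com}(y;\rho)$ be Naor's statistically binding, computationally hiding commitment, with its public random string. A commitment alone cannot be tested without its opening, so we let the key *be* an opening. Take $k_h=(y_h,\rho_h)$ uniform of length $n'=\mathrm{poly}(n)$, use the code for $n'$-bit messages, and stretch $G$ to $n'$ output bits. Publish
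$$T_h=\mathrm{Com}(y_h;\rho_h),\qquad U_h=G(y_h)\oplus k_{h-1}.$$
Each hybrid step first replaces $T_h$ by a commitment to zero, and then replaces $G(y_h)$ by a uniform string. At the end, recovering $k_2$ contradicts hiding.

For the program to be correct, a matching candidate must equal $k_{h+1}$, so the commitment must determine $\rho$ as well as $y$. Naor's commitment is only guaranteed to determine $y$. The standard commitment from an *injective* one-way function $f$ with hard-core bit $\beta$ does determine both: it commits to each bit $y_i$ by $(f(\rho_i),\beta(\rho_i)\oplus y_i)$. We use this commitment. Then the program is always correct, and the first actions avoid $\Omega_{w_2}$ except with negligible probability. Some member of the family has regret at least $\varepsilon K/2$. ∎

**Restriction on Theorem 2.** This proof requires an **injective** one-way function. Theorem 2, and its summaries in the abstract and introduction, are established under that hypothesis only. We have not proved them from arbitrary one-way functions. Theorems 1, 3 and 4 are unconditional and do not use this subsection.

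## Appendix B: Proof of Theorem 3

Put $D=2dL/\mu$. We write $X\lesssim Y$ if $X\le D^{C}Y$ for an absolute constant $C$. We regard the stored seed as part of the state, which preserves both assumptions.

We use Glaeser's inequality. If $u\ge0$ on $\mathbb R^m$ and $\|\nabla^2u\|\le\ell$, then evaluating $u$ at $a-\nabla u(a)/\ell$ gives
$$|\nabla u(a)|^2\le2\ell\,u(a).\tag{B.1}$$
Applied to $|\theta|+\langle\phi,\theta\rangle$, it yields $|\nabla_a\langle\phi,\theta\rangle|\le2\sqrt L\,|\theta|$.

### B.1 The Critic

Before rounding, the smallest singular value of $N_h$ is at least $(K+1)^{-1/2}$. Rounding changes $N_h$ by at most $1/(10(K+1))$ in operator norm. Therefore
$$\tfrac12\lambda\Lambda_h^{-1}\preceq N_hN_h^\top\preceq2\lambda\Lambda_h^{-1}\preceq2I.\tag{B.2}$$

The function $\widehat V$ at stage $h+1$ is determined by $(\theta_{h+1},N_{h+1})$. It therefore belongs to a fixed set of $\exp(O(d^2\log(2dK)))$ functions. For each of them, the centered labels $\xi_i$ are conditionally $1$-subgaussian. By Abbasi-Yadkori et al. (2011, Theorem 1), with probability at least $1-\delta$,
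$$\Big|\Lambda_h^{-1/2}\sum_i\phi_i\xi_i\Big|^2\le d\log(1+K)+2\log(1/\delta).$$
Take a union bound over the functions and the stages. For large $C_0$, the left side is at most $\lambda d$ for all of them, except with probability $1/K$. Call an episode *good* if this holds at its start.

Write $r+P\widehat V=\langle\phi,\theta_h^\circ\rangle$ with $|\theta_h^\circ|\le2\sqrt d$. In a good episode, the unconstrained ridge estimate is within $3\sqrt{\lambda d}$ of $\theta_h^\circ$ in the $\Lambda_h$-norm. The constraint in Step 2 is a projection in this norm onto a convex set containing $\theta_h^\circ$. Rounding adds at most $\sqrt\lambda$. By (B.2),
$$\theta_h=\theta_h^\circ+N_h\eta\quad\text{for some }\eta\text{ with }|\eta|^2\le32d.\tag{B.3}$$

### B.2 A Stationary Actor

Fix a good episode and a state $s$ of stage $h$. Let $\Delta=\widehat V-V^\star$ and $\psi(a)=N_h^\top\phi(s,a)$. For the optimizer's output $(b,W)$, put $a_z=b+Wz$ and
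$$u(s)=\mathbb E_z|\psi(a_z)|^2,\qquad\rho(s)=\mathbb E_z\,P|\Delta|(s,a_z),\qquad\zeta(s)=|\nabla J_s(b,W)|.$$
Let $\mathrm{gap}(s)=V^\star(s)-\mathbb E_zQ^\star(s,a_z)$.

**Lemma 2.** $\ \mathrm{gap}(s)+|\Delta(s)|\lesssim\sqrt{u(s)}+\rho(s)+\zeta(s)^2.$

*Proof.* Let $\mathcal E$ denote the right side, and put $f=Q^\star(s,\cdot)$ and $p=P\Delta(s,\cdot)$. By (B.3),
$$Q(s,a,z)=f(a)+p(a)+\langle\psi(a),z+\eta\rangle.$$
The Hessians of $f$ and $p$ have norm $\lesssim1$, and $\|\nabla_a^2Q\|\lesssim1+|z|$. Applying (B.1) to $P\Delta_+$ and $P\Delta_-$ gives
$$\mathbb E|\nabla p(a_z)|^2\lesssim\rho.\tag{B.4}$$

*Step 1: the spread is small.* We have
$$\mathbb E\langle\nabla_aQ(s,a_z,z),Wz\rangle=\langle\nabla_WJ_s,W\rangle\ge-\zeta|W|.$$
We bound the three parts of the left side. Strong concavity and $\mathbb Ez=0$ give $\mathbb E\langle\nabla f(a_z),Wz\rangle\le-\mu|W|^2$. By (B.4), $\mathbb E\langle\nabla p(a_z),Wz\rangle\lesssim\sqrt\rho\,|W|$. For the last part, Gaussian integration by parts and Cauchy–Schwarz give
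$$\sum_j\mathbb E\big[(z_j+\eta_j)\langle z,\nabla_z\psi_j(b+Wz)\rangle\big]=\mathbb E\big\langle\psi(a_z),(|z|^2-d)(z+\eta)-z\big\rangle\lesssim\sqrt u.$$
Hence $|W|^2\lesssim(\zeta+\sqrt\rho)|W|+\sqrt u$, and so $|W|^2\lesssim\mathcal E$.

*Step 2: a small spread implies a small true gradient.* The gradients of $J_s$ are $\mathbb E\nabla_aQ(s,a_z,z)$ and $\mathbb E[\nabla_aQ(s,a_z,z)z^\top]$. Replacing $a_z$ by $b$ changes each by $\lesssim|W|$. After this replacement, they equal
$$\nabla f(b)+\nabla p(b)+\partial\psi(b)^\top\eta\qquad\text{and}\qquad\partial\psi(b)^\top.$$
Both expressions therefore have norm $\lesssim\zeta+|W|$. By (B.4) and the Hessian bound, $|\nabla p(b)|\lesssim\sqrt\rho+|W|$. Since $|\eta|\lesssim1$, we conclude that $|\nabla f(b)|^2\lesssim\mathcal E$.

*Step 3: values.* Strong concavity gives $V^\star(s)-f(b)\le|\nabla f(b)|^2/(2\mu)$. Smoothness gives $f(b)-\mathbb Ef(a_z)\lesssim|W|^2$. Thus $\mathrm{gap}(s)\lesssim\mathcal E$. Finally, $|J_s(b,W)-\mathbb Ef(a_z)|\lesssim\rho+\sqrt u$, and clipping cannot increase the distance to $V^\star(s)$. ∎

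### B.3 Regret and Computation

Let $M=D^{O(1)}\ge1$ be the factor in Lemma 2, and condition on the start of a good episode. Since the index is fresh at each step, $\mathbb E\rho(s_h)=\mathbb E|\Delta(s_{h+1})|$. Backward substitution gives
$$\sum_h\mathbb E\,\mathrm{gap}(s_h)\le HM^H\sum_h\mathbb E\big[\sqrt{u(s_h)}+\zeta(s_h)^2\big].$$
The seeds are fresh, so $\mathbb E\zeta(s_h)^2\le K^{-1/2}$. By (B.2) and the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11),
$$\sum_k\mathbb E\,u(s_h^k)\le2\lambda\,\mathbb E\sum_k(\phi_h^k)^\top(\Lambda_h^k)^{-1}\phi_h^k\le4\lambda d\log(1+K).$$
By Cauchy–Schwarz, good episodes contribute at most $H^2M^H\big(2\sqrt{\lambda dK\log(1+K)}+\sqrt K\big)$.

In every episode, $\nabla J_s$ equals $-(b,W)$ plus a term of norm $\lesssim1$. Hence $\mathrm{gap}(s)\le1+(|b|^2+|W|^2)/2\lesssim1+\zeta(s)^2$. Each episode is bad with probability at most $1/K$, so bad episodes contribute $\lesssim H$ in total. This proves the regret bound.

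For the computation, $J_s$ has smoothness $\lesssim1$, and $\sup J_s-J_s(0,0)\lesssim1$. If the control cost is differentiated exactly, one query gives an unbiased gradient with variance $\lesssim1$. Under these conditions, $n$ steps of stochastic gradient ascent produce a random iterate with $\mathbb E|\nabla J_s|^2\lesssim n^{-1/2}$ (Ghadimi & Lan, 2013). Thus $D^{O(1)}K$ steps ensure (4.2). The algorithm calls the optimizer $O(HK^2)$ times. ∎

## Appendix C: Proof of Theorem 4

We use the core sets and restarts of Yin et al. (2022). The new step is the error recursion (C.2). Here $\lesssim$ hides a factor $(2dmL/\mu)^{O(1)}$.

**Coverage.** Fix a small $\nu>0$. For each stage, keep an initially empty set $\mathcal C_h$ of pairs $(s,a)$ whose states have been seen. Put $\Lambda_h=\nu^2I+\sum_{\mathcal C_h}\phi\phi^\top$. A pair is *covered* if $\phi^\top\Lambda_h^{-1}\phi\le1$.

We add only uncovered pairs. Each addition at least doubles $\det\Lambda_h$, so $|\mathcal C_h|\le n_0$ for some $n_0=O(d\log(2/\nu))$. Set $\omega=\nu\sqrt{16d+n_0}$. By Cauchy–Schwarz, for $|\theta|\le4\sqrt d$,
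$$|\langle\phi,\theta\rangle|\le\nu\text{ on }\mathcal C_h\quad\Longrightarrow\quad|\langle\phi,\theta\rangle|\le\omega\text{ on all covered pairs}.\tag{C.1}$$

Given $|\theta_h|\le2\sqrt d$, let $\widehat Q=\langle\phi,\theta_h\rangle-|a|^2/2$. Gradient ascent from zero finds an action $\pi(s)$ with $|\nabla_a\widehat Q|^2\le\omega$ in $\lesssim1/\omega$ steps. Let $\widehat V(s)$ be $\widehat Q(s,\pi(s))$ clipped to $[0,1]$. The *probes* at $s$ are $\pi(s)$ and the $m$ points obtained by adding $\sqrt\omega$ to one of its coordinates. A state is *known* if all its probes are covered.

**The procedure.** A pass does the following for $h=H,\dots,1$.

1. Draw $n$ fresh samples $(r,s')$ at each pair in $\mathcal C_h$.
2. If $h<H$ and some $s'$ is not known, add one of its uncovered probes to $\mathcal C_{h+1}$ and restart the pass.
3. Choose $|\theta_h|\le2\sqrt d$ to minimize, within $\nu/3$, the largest deviation of $\langle\phi,\theta_h\rangle$ from the sample means of $r+\widehat V(s')$ on $\mathcal C_h$. This is a convex program.

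At the end, output $\pi$ if $s_1$ is known. Otherwise add one of its uncovered probes to $\mathcal C_1$ and restart. There are at most $Hn_0+1$ passes.

Take $n$ to be a large multiple of $\nu^{-2}\log(2Hn_0/\delta)$. By Hoeffding's inequality and a union bound, the following hold in all passes with probability at least $1-\delta$. Every sample mean is accurate to $\nu/3$. Every core pair that leads to an unknown state with probability above $\nu$ produces such a sample.

Consider the final pass on this event. The probability of an unknown next state is linear in $\phi$. By (C.1), at every covered pair both this probability and $|\langle\phi,\theta_h\rangle-r-P\widehat V|$ are at most $\omega$.

**The error recursion.** Let $\Delta=\widehat V-V^\star$. Let $e_h$ be the supremum of $|\Delta|$ over known states of stage $h$, taken to be zero if there are none or if $h=H+1$. At a known state,
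$$\widehat Q-Q^\star=\underbrace{\langle\phi,\theta_h\rangle-r-P\widehat V+P(\Delta\mathbf 1_{\rm unknown})}_{\xi}+P(\Delta\mathbf 1_{\rm known}).$$
At the probes, $|\xi|\le2\omega$, and the Hessian of $\xi$ has norm $\lesssim1$. Finite differences give $|\nabla\xi(\pi(s))|\lesssim\sqrt\omega$. The last term has magnitude at most $e_{h+1}$. It is linear in $\phi$ with a parameter of norm at most $2\sqrt d\,e_{h+1}$, so its gradient is $\lesssim e_{h+1}$.

Consequently, $|\nabla_aQ^\star(s,\pi(s))|^2\lesssim\omega+e_{h+1}^2$. By strong concavity, for some $1\le M\lesssim1$,
$$V^\star(s)-Q^\star(s,\pi(s))\le M(\omega+e_{h+1}^2),\qquad e_h\le e_{h+1}+M(\omega+e_{h+1}^2).\tag{C.2}$$
If $\omega\le1/(2MH)^2$, backward induction gives $e_h\le2M(H-h+1)\omega$ and $e_h^2\le\omega$. The gap at every known state is then at most $2M\omega$.

At any state, approximate stationarity gives $|\pi(s)|\lesssim1$, so the gap is $\lesssim1$. The policy starts at a known state and reaches an unknown one with probability at most $H\omega$. Its suboptimality is therefore $\lesssim H^2\omega$. An inverse-polynomial choice of $\nu$ makes this at most $\epsilon$ and keeps all costs polynomial. ∎
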